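# Network Interference in Micro-Randomized Trials: A Short Proof of the Mean-Field Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A micro-randomized trial (MRT) draws a new treatment for each participant at many points in time. Li and Wager (2022) model an MRT on a social network as a Markov decision process. Their analysis of long-term effects rests on a mean-field theorem: in each of three Wasserstein distances, the stationary law of the outcomes is close to a product of Bernoulli laws. We give a short proof of this theorem, under the same assumptions and with equal or better constants. We run the trial alongside a system of independent units and take a stationary law of the pair. One inequality for this law gives all three bounds, with no Wasserstein contraction lemmas and no Wasserstein triangle inequality. It also bounds the error at each individual unit, which leads quickly to the characterizations of the long-term direct and total effects.

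## 1 Introduction

Mobile health interventions are often evaluated by micro-randomized trials, in which a coin flip at each decision time determines whether a participant receives a prompt (Klasnja et al., 2015; Liao et al., 2016). When participants see what their friends do, a prompt sent to one person can change the later behavior of others. The long-term effect of a policy then depends on the stationary law of a Markov chain with $2^n$ states, where $n$ is the number of participants.

Li and Wager (2022, Theorems 3 and 4) make this problem tractable with a mean-field theorem. It says that the stationary outcomes are close to independent Bernoulli variables whose means solve a deterministic fixed-point equation. Their proof treats three distances separately. For each one, it establishes a triangle inequality, proves a contraction estimate for the chain, bounds how far one step moves the product law, and combines the three facts.

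Our aim is to replace these steps by one construction. We drive the trial and its mean-field version with the same random numbers, and let the *pair* be stationary. The set of units at which the two systems disagree then has the same law before and after a step. A one-step estimate therefore bounds the size of the disagreement by a fraction of itself plus a sampling error, and rearranging gives the theorem. Besides elementary moment inequalities, the argument needs only the existence and uniqueness of stationary laws for finite chains.

Section 2 recalls the model, and Section 3 states the theorem. Section 4 derives its consequences for the long-term causal estimands, and Section 5 compares the two proofs. The proof of the theorem consists of Appendices A.1 and A.3.

### 1.1 Related work

The only earlier proof of the theorem that we know is that of Li and Wager (2022), and we keep several of its ingredients. These are the use of shared uniform variables, the Lipschitz estimate for one update, the conditional expansion of a third moment, and the observation that freezing the neighborhood counts preserves the product law. Their overall scheme, a contraction estimate combined with a one-step error, is standard in the perturbation theory of Markov chains; see Rudolf et al. (2024) and, for a recent version, Shao and Shi (2026, Lemma 4.2). Stein's method gives related comparisons for Glauber dynamics (Bresler and Nagaraj, 2019; Reinert and Ross, 2019) and for population averages in heterogeneous mean-field models (Ying, 2026).

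The closest construction to ours comes from the study of metapopulations. Barbour et al. (2015), who attribute the approach to Barbour and Luczak, use shared uniform variables to couple a binary interacting chain to a chain with independent sites. Hodgkinson et al. (2020) extend this to general occupancy processes and to higher moments. Our joint update is theirs, with the deterministic trajectory held at its fixed point. Those papers count the sites that have ever disagreed, so their coupling bounds grow with the time horizon and do not give the stationary result needed here.

Taking an invariant law of a coupled chain is also a classical device (Liggett, 1985, Chapter VIII), and site-by-site inequalities for disagreement probabilities underlie the comparison theorem of Dobrushin (1970); see Rebeschini and van Handel (2014). Biswas and Mackey (2021) couple two different kernels to bound the Wasserstein distance between their stationary laws. We claim none of these tools as new. Our contribution is to show that the independent-site coupling, taken at stationarity, proves the whole theorem directly, including its third-moment bound.

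## 2 Problem Setup

We use the model and the assumption numbers of Li and Wager (2022). Units $i=1,\dots,n$ are the vertices of a fixed undirected graph with edge set $E$, and $\mathcal N_i$ is the neighborhood of $i$. At time $t$, unit $i$ has an outcome $Y_{it}\in\{0,1\}$, a treatment $W_{it}\in\{0,1\}$, and a neighborhood count $Z_{it}=\sum_{j\in\mathcal N_i}Y_{jt}$.

**Assumption 1** (MDP with network interference). There are functions $f_i:\{0,1\}^2\times\mathbb R_+\to(0,1)$ such that, given all outcomes and treatments up to time $t$, the outcomes $Y_{i(t+1)}$ are independent Bernoulli variables with means $f_i(Y_{it},W_{it},Z_{it})$.

**Assumption 2** (Bernoulli treatment). Each $W_{it}$ is a fresh, independent draw from $\operatorname{Ber}(\pi_i)$.

The vectors $Y_t=(Y_{1t},\dots,Y_{nt})$ then form a Markov chain. We write $\mu(\pi)$, or simply $\mu$, for its stationary law, which is unique by Proposition 1 below.

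### 2.1 Causal estimands

The long-term direct effect changes one unit's treatment probability at a time, while the long-term total effect changes the whole vector:

$$
\tau_{\mathrm{LDE}}(\gamma_1,\gamma_2)=\frac1n\sum_{i=1}^n\Big(\mathbb E_{\mu(\pi_i=\gamma_1,\pi_{-i})}[Y_i]-\mathbb E_{\mu(\pi_i=\gamma_2,\pi_{-i})}[Y_i]\Big),
$$

$$
\tau_{\mathrm{LTE}}(\pi',\pi)=\frac1n\sum_{i=1}^n\Big(\mathbb E_{\mu(\pi')}[Y_i]-\mathbb E_{\mu(\pi)}[Y_i]\Big).
$$

Here $(\pi_i=\gamma,\pi_{-i})$ is the vector $\pi$ with its $i$-th entry replaced by $\gamma$.

### 2.2 Notation

For a real random variable $X$, let $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. For a vector $x$, let $\|x\|_\infty=\max_i|x_i|$. When an outcome vector $Y$ has no time index, $Z_i$ means $\sum_{j\in\mathcal N_i}Y_j$.

## 3 Weak convergence

We first introduce the two laws to be compared, and then state the bounds on their distance.

### 3.1 Existence of a stationary distribution

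Extend $f_i$ to $y,w\in[0,1]$ so that it is affine in each of these arguments:

$$
f_i(y,w,z)=a_i(z)+b_i(z)w+c_i(z)y+d_i(z)wy .
$$

The extension is an average of four original values, so it also lies in $(0,1)$.

**Assumption 3** (Boundedness and Lipschitzness). For $y,w\in\{0,1\}$, the map $z\mapsto f_i(y,w,z)$ is $L_n$-Lipschitz, and $|c_i(z)+d_i(z)w|\le B$ for all $z$.

**Assumption 4** (Node degree). Every unit has $|\mathcal N_i|\le D_n$.

**Assumption 5** (Contraction). $B+L_nD_n\le C<1$.

The bounds in Assumption 3 are preserved by averaging. Hence, for all $y,y',w\in[0,1]$ and $z,z'\ge0$,

$$
|f_i(y,w,z)-f_i(y',w,z')|\le B|y-y'|+L_n|z-z'|. \tag{1}
$$

**Proposition 1** (Stationary distribution). *Under Assumptions 1 and 2, given $Y_t$, the outcomes $Y_{i(t+1)}$ are independent Bernoulli variables with means $f_i(Y_{it},\pi_i,Z_{it})$. This chain has exactly one stationary law $\mu$.*

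### 3.2 Mean-field characterization

The mean-field approximation replaces each outcome by its mean. This leads to the equations

$$
P_i^\star=f_i(P_i^\star,\pi_i,Q_i^\star),\qquad Q_i^\star=\sum_{j\in\mathcal N_i}P_j^\star. \tag{2}
$$

**Proposition 2** (Fixed point). *Under Assumptions 1–5, the system (2) has exactly one solution $P^\star=P^\star(\pi)$ in $[0,1]^n$.*

Let $\nu$ be the law of a vector with independent $\operatorname{Ber}(P_i^\star)$ coordinates. Li and Wager compare $\mu$ and $\nu$ in the distances

$$
W_{L_1}(\mu,\nu)=\inf\sum_{i=1}^n\mathbb E|Y_i-Y_i^\star|,\qquad
W_{d_{E,k}}(\mu,\nu)=\inf\,\max_i\Big\|\sum_{j\in\mathcal N_i}|Y_j-Y_j^\star|\Big\|_k ,
$$

where each infimum is over couplings of $Y\sim\mu$ and $Y^\star\sim\nu$. The first distance counts disagreements in the whole population, and the second counts them in the worst neighborhood.

**Theorem 3** (Mean-field approximation). *Under Assumptions 1–5, there is a coupling of $Y\sim\mu$ and $Y^\star\sim\nu$ such that, for every $i$,*

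$$
\mathbb E|Y_i-Y_i^\star|\le\varepsilon_n:=\frac{L_n\sqrt{D_n}}{2(1-C)},\qquad
\Big\|\sum_{j\in\mathcal N_i}|Y_j-Y_j^\star|\Big\|_3\le\frac{C\sqrt{D_n}+1}{1-C}. \tag{3}
$$

*In particular,*

$$
W_{L_1}(\mu,\nu)\le\frac{n\sqrt{L_n}\sqrt C}{2(1-C)},\qquad
W_{d_{E,1}}(\mu,\nu)\le\frac{C\sqrt{D_n}}{2(1-C)},\qquad
W_{d_{E,3}}(\mu,\nu)\le\frac{C\sqrt{D_n}+1}{1-C}. \tag{4}
$$

The first bound in (4) is Theorem 3 of Li and Wager (2022). The other two give their Theorem 4, where the last numerator is the larger quantity $2C\sqrt{D_n}+1$. Statement (3) adds that one coupling satisfies all three bounds, and that each unit disagrees with probability $O(\sqrt{L_n})$.

The factor $1/2$ in $\varepsilon_n$ cannot be reduced, as a small network shows.

**Network Example 1** (A single edge). Take two adjacent units with

$$
f_i(y,w,z)=\tfrac12+L\min\{|z-\tfrac12|,\tfrac12\},\qquad 0<L<1 .
$$

The assumptions hold with $B=0$, $D_n=1$ and $L_n=C=L$, and the fixed point is $P^\star=(\frac12,\frac12)$. Realized counts are $0$ or $1$, so one step from any state produces independent $\operatorname{Ber}((1+L)/2)$ outcomes. This is the law $\mu$. Every coupling of $\mu$ and $\nu$ therefore has $\mathbb E|Y_i-Y_i^\star|\ge L/2=(1-L)\varepsilon_n$, and $L$ can be arbitrarily small.

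## 4 Characterization of the causal estimands

The unit-level bound in (3) gives, for every treatment vector $\pi$ and every unit $i$,

$$
\big|\mathbb E_{\mu(\pi)}[Y_i]-P_i^\star(\pi)\big|\le\varepsilon_n . \tag{5}
$$

We use it to recover the characterization results of Li and Wager (2022, Theorems 6, 9 and 10) with explicit constants. Nothing in this section is needed for Theorem 3. We assume here that $D_n\ge1$, which holds whenever the graph has an edge.

### 4.1 The long-term direct effect

The first result expresses a unit's long-term mean under a new treatment probability through expectations under the original policy.

**Corollary 4** (Long-term direct effect). *Under Assumptions 1–5, for every $i$ and every $\gamma\in[0,1]$,*

$$
\left|\mathbb E_{\mu(\pi_i=\gamma,\pi_{-i})}[Y_i]-\frac{\mathbb E_{\mu(\pi)}[a_i(Z_i)+b_i(Z_i)\gamma]}{\mathbb E_{\mu(\pi)}[1-c_i(Z_i)-d_i(Z_i)\gamma]}\right|\le\frac{4\varepsilon_n}{1-B}.
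$$

Applying this at $\gamma_1$ and $\gamma_2$ and averaging over units determines $\tau_{\mathrm{LDE}}(\gamma_1,\gamma_2)$ up to $O(\sqrt{L_n})$.

### 4.2 The long-term total effect

The total effect is close to the average change in the fixed point, and this change can be linearized when the $f_i$ are smooth.

**Corollary 5** (Long-term total effect). *Under Assumptions 1–5, for all $\pi,\pi'\in[0,1]^n$,*

$$
\Big|\tau_{\mathrm{LTE}}(\pi',\pi)-\frac1n\sum_{i=1}^n\big(P_i^\star(\pi')-P_i^\star(\pi)\big)\Big|\le2\varepsilon_n .
$$

*Suppose also that each $f_i$ is twice differentiable in $z$, with $D_n^2|\partial_z^2f_i|\le K$. Define a matrix $J$ and a vector $u$ by*

$$
(Jx)_i=(\partial_yf_i)\,x_i+(\partial_zf_i)\sum_{j\in\mathcal N_i}x_j,\qquad u_i=(\pi_i'-\pi_i)\,\partial_wf_i,
$$

*with derivatives evaluated at $(P_i^\star(\pi),\pi_i,Q_i^\star(\pi))$. Then $I-J$ is invertible, and*

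$$
\Big|\tau_{\mathrm{LTE}}(\pi',\pi)-\frac1n\mathbf 1^{\mathsf T}(I-J)^{-1}u\Big|\le2\varepsilon_n+\frac{(K+12)\,\|\pi'-\pi\|_\infty^2}{2(1-C)^3}.
$$

## 5 Discussion

The original proof compares $\mu$ with $\nu$ through a third law, the law $\nu_1$ reached from $\nu$ after one step of the trial. Comparing $\mu$ with $\nu_1$ takes three contraction lemmas (Li and Wager, 2022, Lemmas 13–15). Comparing $\nu_1$ with $\nu$ takes three further estimates (their Lemma 16). The comparisons are then joined by triangle inequalities for the Wasserstein distances (their Appendices A.4 and A.5). A stationary pair needs no intermediate law, so there are no optimal couplings to choose and no couplings to glue together. What remains is inequality (7) below, used once for a mean and once for a third moment.

Removing the intermediate law also repairs a step. Their Lemma 16 asserts that $W_{d_{E,3}}(\nu,\nu_1)\le2L_nD_n^{3/2}$. Its proof uses $L_n^2D_n^3\le L_n^3D_n^{9/2}$, which fails when $0<L_nD_n^{3/2}<1$. In that range the assertion itself can fail. In Network Example 1 we have $\nu_1=\mu$, and so $W_{d_{E,3}}(\nu,\nu_1)\ge(L/2)^{1/3}$, which exceeds $2L$ for $L<1/4$. Theorem 3 shows that their final bound is nevertheless true in the full range of parameters.

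Our argument never uses the symmetry of the graph. It therefore also covers directed networks in which each unit observes at most $D_n$ others, however many observers a unit has. We have not revisited the estimation results of Li and Wager, whose long-term estimators require a separate analysis of time averages.

## A Proofs

We use one textbook fact about Markov chains (Levin and Peres, 2017, Chapter 1). A chain on a finite set has a stationary law, and this law is unique if all transition probabilities are positive.

### A.1 A lemma on Bernoulli sums

**Lemma 6.** *Let $N$ be a sum of $m$ independent Bernoulli variables, and let $\lambda=\mathbb EN$. Then*

$$
\|N-\lambda\|_1\le\sqrt m/2,\qquad\|N-\lambda\|_3\le\sqrt m,\qquad\mathbb EN^3\le(\lambda+1)^3 .
$$

*Proof.* Each centered summand has second and fourth moments at most $1/4$. Hence $\mathbb E(N-\lambda)^2\le m/4$ and $\mathbb E(N-\lambda)^4\le m/4+3m^2/16\le m^2$. The first two bounds follow because $\|\cdot\|_k$ increases with $k$. For the last bound, expand $N^3$ and group the terms according to whether they have three, two or one distinct indices. This gives $\mathbb EN^3\le\lambda^3+3\lambda^2+\lambda\le(\lambda+1)^3$. ∎

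### A.2 Proof of Propositions 1 and 2

Given the past up to $Y_t$, the pairs $(W_{it},Y_{i(t+1)})$ are independent across units. Since $f_i$ is affine in $w$, averaging over $W_{it}$ replaces it by $\pi_i$. All transition probabilities are positive because $0<f_i<1$, and Proposition 1 follows.

By (1), the map $P\mapsto\big(f_i(P_i,\pi_i,\sum_{j\in\mathcal N_i}P_j)\big)_{i\le n}$ from $[0,1]^n$ to itself is $C$-Lipschitz for $\|\cdot\|_\infty$. Banach's fixed-point theorem gives Proposition 2. ∎

### A.3 Proof of Theorem 3

**The coupling.** Define a Markov chain on pairs $(Y,Y^\star)\in\{0,1\}^n\times\{0,1\}^n$. At each step, draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$ and update all units simultaneously by

$$
Y_i\leftarrow\mathbf 1\{U_i\le f_i(Y_i,\pi_i,Z_i)\},\qquad
Y_i^\star\leftarrow\mathbf 1\{U_i\le f_i(Y_i^\star,\pi_i,Q_i^\star)\}. \tag{6}
$$

Let $(Y,Y^\star)$ have any stationary law of this finite chain.

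Each of the two vectors evolves as a Markov chain with positive transition probabilities, so its marginal is the unique stationary law of that chain. For $Y$, this law is $\mu$, by Proposition 1. For $Y^\star$, it is $\nu$. Indeed, the second update keeps independent coordinates independent, and it preserves the means $P_i^\star$ by (2), since $f_i$ is affine in $y$.

**The inequality.** Put

$$
\Delta_i=|Y_i-Y_i^\star|,\qquad S_i=\sum_{j\in\mathcal N_i}\Delta_j,\qquad R_i=\Big|\sum_{j\in\mathcal N_i}(Y_j^\star-P_j^\star)\Big| .
$$

Then $|Z_i-Q_i^\star|\le S_i+R_i$. Since $Y^\star\sim\nu$, Lemma 6 gives $\|R_i\|_1\le\sqrt{D_n}/2$ and $\|R_i\|_3\le\sqrt{D_n}$.

Write $\Delta_i^+$ and $S_i^+$ for the values after one step. By stationarity, they have the same laws as $\Delta_i$ and $S_i$. We have $\Delta_i^+=1$ exactly when $U_i$ falls between the two thresholds in (6). Given $(Y,Y^\star)$, the $\Delta_i^+$ are therefore independent Bernoulli variables, and by (1) their conditional means $p_i$ satisfy

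$$
p_i\le B\Delta_i+L_n(S_i+R_i). \tag{7}
$$

**The mean.** Let $\delta=\max_i\mathbb E\Delta_i$. Since $\mathbb E\Delta_i=\mathbb E\Delta_i^+=\mathbb Ep_i$, inequality (7) gives

$$
\delta\le B\delta+L_n\big(D_n\delta+\sqrt{D_n}/2\big)\le C\delta+L_n\sqrt{D_n}/2 .
$$

Thus $\delta\le\varepsilon_n$.

**The third moment.** Let $M=\max_i\|S_i\|_3$, which is at most $D_n$. Apply the last bound of Lemma 6 to $S_i^+$ conditionally on $(Y,Y^\star)$, and take expectations. Then use (7) and Minkowski's inequality:

$$
\|S_i\|_3=\|S_i^+\|_3\le\Big\|1+\sum_{j\in\mathcal N_i}p_j\Big\|_3
\le1+B\|S_i\|_3+L_n\sum_{j\in\mathcal N_i}\big(\|S_j\|_3+\|R_j\|_3\big).
$$

Maximizing over $i$ gives $M\le1+CM+C\sqrt{D_n}$, which completes the proof of (3).

Finally, the three distances in (4) are at most $n\delta$, $D_n\delta$ and $M$, respectively. The stated bounds follow from $L_nD_n\le C$. ∎

### A.4 Proof of Corollary 4

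Let $\widetilde P,\widetilde Q$ solve (2) for the policy $(\pi_i=\gamma,\pi_{-i})$. Put $m=\max_{j\ne i}|\widetilde P_j-P_j^\star|$, with $m=0$ if $n=1$. Every unit $j$ has $|\widetilde Q_j-Q_j^\star|\le D_nm+1$. The units $j\ne i$ keep their treatment probabilities, so (1) and (2) give $m\le Cm+L_n$. Hence

$$
|\widetilde Q_i-Q_i^\star|\le\frac{L_nD_n}{1-C}+1\le\frac1{1-C}.
$$

In the coupling of Appendix A.3,

$$
\mathbb E_{\mu(\pi)}|Z_i-Q_i^\star|\le\mathbb ES_i+\mathbb ER_i\le D_n\varepsilon_n+\frac{\sqrt{D_n}}2\le\frac{\sqrt{D_n}}{2(1-C)} .
$$

Since $D_n\ge1$, these two bounds give $L_n\,\mathbb E_{\mu(\pi)}|Z_i-\widetilde Q_i|\le3\varepsilon_n$.

Let $\alpha$ and $\beta$ be the numerator and denominator of the ratio in the corollary, so that $\beta\ge1-B$. By (2) and (1),

$$
|\beta\widetilde P_i-\alpha|=\Big|\mathbb E_{\mu(\pi)}\big[f_i(\widetilde P_i,\gamma,\widetilde Q_i)-f_i(\widetilde P_i,\gamma,Z_i)\big]\Big|\le3\varepsilon_n .
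$$

Thus $\widetilde P_i$ is within $3\varepsilon_n/(1-B)$ of $\alpha/\beta$. By (5), it is also within $\varepsilon_n$ of $\mathbb E_{\mu(\pi_i=\gamma,\pi_{-i})}[Y_i]$. ∎

### A.5 Proof of Corollary 5

The first claim follows by applying (5) to $\pi$ and to $\pi'$.

For the second, put $h=P^\star(\pi')-P^\star(\pi)$ and $r=\|\pi'-\pi\|_\infty/(1-C)$. Since $|\partial_wf_i|\le1$, equations (1) and (2) give $\|h\|_\infty\le C\|h\|_\infty+\|\pi'-\pi\|_\infty$, so $\|h\|_\infty\le r$. Between the two fixed points, the three arguments of $f_i$ therefore change by at most $r$, $r$ and $D_nr$.

The second derivatives satisfy

$$
\partial_y^2f_i=\partial_w^2f_i=0,\qquad|\partial_y\partial_wf_i|\le2,\qquad|\partial_y\partial_zf_i|,\ |\partial_w\partial_zf_i|\le2L_n,\qquad|\partial_z^2f_i|\le K/D_n^2 .
$$

Taylor's theorem along the segment joining the two argument triples gives $h=Jh+u+e$, where

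$$
\|e\|_\infty\le\tfrac12(4+8L_nD_n+K)\,r^2\le\tfrac12(K+12)\,r^2 .
$$

By (1), $\|Jx\|_\infty\le C\|x\|_\infty$ for all $x$. Hence $I-J$ is invertible, and $\|h-(I-J)^{-1}u\|_\infty\le\|e\|_\infty/(1-C)$. Averaging over coordinates and using the first claim completes the proof. ∎
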